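# Submodular Function Minimization in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a submodular function is a basic step in many learning and inference procedures. Since 2015, the fastest general algorithms for $n$ elements have used about $n^2$ function evaluations and about $n^3$ further arithmetic operations. The cubic term comes from cutting plane methods, which multiply every new subgradient by a dense matrix before choosing the next query. We show that these multiplications can be postponed and done in batches. Our randomized algorithm, DCP, minimizes any Lipschitz convex function to high accuracy with $\tilde O(n)$ subgradient queries and $\tilde O(n^{11/4+o(1)})$ further operations. Consequently, any submodular function with integer values bounded by $M$ can be minimized exactly in time $(n^2\,\mathrm{EO}+n^{11/4+o(1)})\log^{O(1)}(nM)$, where EO is the cost of one evaluation.

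## 1 Introduction

Submodular functions can be minimized in polynomial time [14], but the degree of the polynomial has long limited their use. Stobbe and Krause [20] responded by restricting attention to *decomposable* functions, which are sums of concave functions of modular functions. Fast algorithms are now known for several such classes [3, 22]. They all rely on a description of the function in terms of simple pieces.

Without such a description, the best bounds come from convex optimization. For integer values bounded by $M$, Lee, Sidford and Wong [17] obtained the running time $O(n^2\log(nM)\,\mathrm{EO}+n^3\log^{O(1)}(nM))$. Jiang, Lee, Song and Wong [16] reduced the cost of a cutting plane iteration to $O(n^2)$, and gave evidence that it cannot be reduced further. Recently, Ene and Nguyen [12] obtained $\tilde O(n^2\,\mathrm{EO}+n^3)$ in strongly polynomial time. Thus, however cheap the function is to evaluate, minimizing it has taken cubic time. To our knowledge, the only exceptions are algorithms whose cost is polynomial in $M$ or in the inverse accuracy, such as [2].

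In this paper we lower the exponent from $3$ to $11/4$, while keeping the number of evaluations at $\tilde O(n^2)$. The improvement holds for general convex minimization with a subgradient oracle. Our algorithm, *Deferred Cutting Planes* (DCP), does not compute its center after each cut. It queries a random point whose distribution depends on that center, and we show that the point can be sampled exactly in subquadratic time.

## 2 Background on Submodular and Convex Minimization

Let $E=\{1,\dots,n\}$, with $n\ge4$. A function $f:2^E\to\mathbb Z$ with $f(\emptyset)=0$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq E$. Its Lovász extension $\tilde f:\mathbb R^n\to\mathbb R$ is convex [18]. For $x\in[0,1]^n$, the value $\tilde f(x)$ is the average of $f(\{i:x[i]>t\})$ over $t\in[0,1]$. To compute a subgradient $g$ at any $x$, add the elements in decreasing order of $x$ and record their marginal values. This takes $n$ evaluations, and $\tilde f(x)=g\cdot x$.

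Cutting plane methods minimize a convex function with $\tilde O(n)$ subgradients [21, 1, 17, 16]. They maintain a center and a positive definite matrix $H$, and respond to a subgradient $g$ by moving the center along $H^{-1}g$. The next subgradient depends on the result. This resembles online matrix-vector multiplication, for which $n$ products are conjectured to need $n^{3-o(1)}$ time [15]. We therefore avoid computing these products online.

We borrow several ideas. The counting argument of Section 3 is modeled on Atkinson and Vaidya [1], and its insertion step on the active set method of Goldfarb and Idnani [13]. Querying between a known point and a candidate is the in-out technique of Ben-Ameur and Neto [4]. Bubeck, Eldan and Lee [6] use a similar mixture with a random known point. Gaussian noise is used in [7] to make a gradient sample informative about nearby points. We also use lazy rank-one updates [19], and sketches for detecting large coordinates [5].

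**Model and notation.** Arithmetic operations on reals, comparisons, square roots and standard Gaussian draws have unit cost. As usual, EO is the cost of evaluating $f$ on a prefix of a stored ordering. We write $|x|$ for the Euclidean norm and $|x|_A=\sqrt{x\cdot Ax}$. For an accuracy $\varepsilon\in(0,1/2)$, let $\Lambda=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a large constant. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" means with failure probability $e^{-\Omega(\Lambda)}$.

We use the following standard facts.

* **(M)** Products of $n\times n$ matrices, and inverses of positive definite ones, cost $O(n^{2.38})$ [10]. Multiplying an $n\times n$ matrix by $\lceil n^{1/4}\rceil$ vectors at once costs $n^{2+o(1)}$ [9].
* **(G1)** If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is within distance $t$ of it, except with probability $e^{-t^2/2}$ [8].
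* **(G2)** For $r\le k$, all singular values of a $k\times r$ standard Gaussian matrix are within $\sqrt r+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [11].

## 3 A Cutting Plane Method with Rank-One Updates

DCP runs two copies of the following method. A *penalty system* consists of a vector $p$ and constraints $a_i\cdot x\le b_i$. It defines

$$\Phi(x)=|x|^2+2p\cdot x+\sum_i(1+a_i\cdot x-b_i)_+^2,\qquad H=I+\sum_i a_ia_i^{\top}.$$

Its *center* $c$ minimizes $\Phi$, and its *energy* is $Q=\Phi(c)$. The *load* of constraint $i$ is $u_i=1+a_i\cdot c-b_i$. We fix $\delta\in[0,1/160]$ and keep all loads at least $\delta$. The center is then characterized by

$$c+p+\sum_iu_ia_i=0.\tag{1}$$

A system starts with no constraints and $p=0$. It changes through three operations.

**Widening.** If $u_i=\delta$, multiply $(a_i,b_i)$ by $\delta/(1-\delta)$. The load becomes $1-\delta$ and $u_ia_i$ is unchanged, so the center stays fixed. The matrix $H$ decreases, and $\Phi(c)$ increases by $1-2\delta$. When $\delta=0$, the constraint becomes trivial and is never widened again.

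**Opening.** Add a coordinate to the space, and extend the normals $a_i$ to it. Set the new coordinate of $c$ to zero, and choose the new coordinate of $p$ so that (1) holds. The loads and the energy are unchanged.

**Insertion.** Add a cut that is violated, or nearly violated, at the center.

---
**Algorithm 1:** Insertion of the cut $g\cdot x\le b$

**Input**: A cut with $g\ne0$ and $s\le\kappa/2$. Here the slack $s=b-g\cdot c$ and the width $\kappa=|g|_{H^{-1}}$ always refer to the current $c$ and $H$.

1. Raise a parameter $\lambda$ from $0$, moving $c$ with velocity $-H^{-1}g$. Whenever a load equals $\delta$, widen that constraint.
2. Stop as soon as $\lambda\kappa^2+s\ge\kappa$. If a jump of $\kappa$ caused this, replace $\kappa$ by a value within the jump that gives equality.
3. Add the constraint $(g/\kappa,\ b/\kappa)$.

---

The path of $c$ is piecewise linear, with one rank-one change of $H$ per piece. Proofs of all lemmas are in the appendix.

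**Lemma 1** *Consider a penalty system after $N$ insertions.*

*(a) Each insertion raised the energy by at least $1/16$. If its initial slack was nonnegative, it moved the center by at most $1$.*

*(b) Let $x^\ast$ satisfy all the constraints. Call a constraint* tight *if it was never widened and $b_i-a_i\cdot x^\ast<1$. If $m$ constraints are tight, then*
$$N/20+|c-x^\ast|^2\le|x^\ast|^2+2p\cdot x^\ast+m.$$

*(c) Any set $\mathcal I$ of constraints that were never widened has $\det(I+\sum_{i\in\mathcal I}a_ia_i^\top)\ge2^{|\mathcal I|}$.*

*(d) For every $x$, with $d_i=a_i\cdot(x-c)$,*
$$\Phi(x)-Q\ge|x-c|^2+\sum_i\min(d_i^2,\,u_i|d_i|).$$

**Lemma 2** *Consider a system in $\mathbb R^n$ with no openings. Suppose every inserted cut has $|g|\le1$, and has slack at least $\varepsilon$ at a fixed point $x^\ast$ with $|x^\ast|\le1$. Then the energy and the numbers of insertions and widenings are all $O(n\log(n/\varepsilon))$, and $H\preceq(n/\varepsilon)^{O(1)}I$.*

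Used directly, this method takes $O(n^3\log(n/\varepsilon))$ operations. If the candidate cuts are available in advance, its updates can be batched. The remaining task is to generate many useful cuts before processing them.

## 4 The DCP Algorithm

Let $F:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, with $F(0)=0$. An oracle returns the value and a subgradient at any point. We are given a target $\tau\in[-1,0]$, with the promise that $F(x^\ast)\le\tau-\varepsilon$ for some $|x^\ast|\le1$. We seek a point of value at most $\tau+\varepsilon$.

A subgradient $g$ at a point $X$ gives the cut
$$g\cdot x\le b,\qquad b=\tau-F(X)+g\cdot X,$$
which meets the conditions of Lemma 2. We set
$$L=\lceil n^{3/4}\rceil,\qquad B=\lceil n^{1/4}\rceil,\qquad\theta=\frac1{\sqrt n},\qquad\sigma=\frac1{300\sqrt{n\Lambda}}.$$

### 4.1 Epochs and the Outer System

The *outer system* is a penalty system in $\mathbb R^n$ with $\delta=1/160$. It is frozen during an *epoch*, in which we find and store up to $L$ cuts. At the end of the epoch we *absorb* them: while some stored cut, from any epoch, has slack at most $\frac12|g|_{H^{-1}}$ at the outer center, we insert it.

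Fix an epoch. Let $c_0$, $H$ and $a_i$ be the frozen center, matrix and normals. Define
$$\langle x,x'\rangle=x\cdot Hx',\qquad\|x\|=|x|_H,\qquad\hat g=H^{-1}g.$$
During the epoch, projections and standard Gaussian vectors in $\mathbb R^n$ refer to this inner product. Note that $\langle\hat g,x\rangle=g\cdot x$ and
$$\|x\|^2=|x|^2+\sum_i\langle\hat a_i,x\rangle^2.\tag{2}$$

We say that $x$ is held in *direct form* if we know $x$, and in *dual form* if we know $Hx$. The inner product of two vectors held in opposite forms costs $O(n)$. The oracle supplies $\hat g$ in dual form, whereas queries must be in direct form. At the start of the epoch we compute, in direct form, all the $\hat a_i$ and all the Gaussian vectors needed below.

### 4.2 The Inner System

Let $V$ be the span of the vectors $\hat g$ of the cuts found so far in the epoch, and let $\Pi$ project onto $V^\perp$. Put $k=10^4L\Lambda$. Draw standard Gaussian vectors $\xi_1,\dots,\xi_k$, and define the sketch $Sx=(\langle\xi_r,x\rangle)_{r\le k}/\sqrt k$. It costs $O(nk)$ to apply $S$ to a vector in dual form.

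The *inner system* is a new penalty system, with $\delta=0$, in the Euclidean space $\mathbb R^k\times\mathbb R^T$. Here $T$ is a set of outer constraints, initially empty. Write its center as $z=(z^\circ,(z[i])_{i\in T})$. The *translation* of a cut $g\cdot x\le b$ has right-hand side $b-g\cdot c_0$ and normal
$$\psi(g)=\Big(\tfrac18S\hat g,\ \ (n\langle\hat a_i,\hat g\rangle)_{i\in T}\Big).$$
The inner center represents the point
$$c=c_0+v+n\sum_{i\in T}z[i]\,\hat a_i,\tag{3}$$
where $v\in V$ is defined by $\langle x,v\rangle=\frac18Sx\cdot z^\circ$ for all $x\in V$. Thus $g\cdot(c-c_0)=\psi(g)\cdot z$ whenever $\hat g\in V$. In general we do not have $c$ in direct form.

The term $|z^\circ|^2$ is a quadratic model of the outer system. That model overstates the cost of moving far away from an outer constraint, and the coordinates in $T$ correct for this. Each inner normal has the form $\alpha_l\psi(g_l)$ with $\alpha_l\ge0$. Using the inner loads, define $\gamma=\sum_lu_l\alpha_l\hat g_l\in V$. Equation (1) becomes
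$$z^\circ=-\tfrac18S\gamma,\qquad z[i]+p[i]=-n\langle\hat a_i,\gamma\rangle\quad(i\in T).\tag{4}$$

We follow three rules.

* Before inserting a translated cut, raise its right-hand side, if necessary, to make its slack zero rather than negative.
* After each insertion, open a coordinate for every $i\notin T$ with $|\langle\hat a_i,\gamma\rangle|\ge\Lambda$, extending the normals according to $\psi$.
* End the epoch once there have been $L$ insertions or $|z|^2\ge L$.

**Lemma 3** *With high probability, the following hold throughout the epoch.*

*(a) $\frac12\|x\|\le|Sx|\le2\|x\|$ for all $x\in V$.*

*(b) Suppose a cut enlarges $V$ by the unit vector $w$, orthogonal to the old $V$. Then $|Sw\cdot z^\circ|\le1/100$ for the inner center at that query and at every earlier query.*

*(c) $|T|=O(L/\Lambda^2)$, and $|p[i]|\le n(\Lambda+16)$ for all $i\in T$.*

The next lemma says that the outer system gains from these cuts almost as much as if it had chosen them itself.

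**Lemma 4** *Suppose the conclusions of Lemma 3 hold and the epoch ends by the third rule. Then absorption raises the outer energy by $\Omega(L/\Lambda)$.*

### 4.3 Queries near a Moving Average

We need cuts whose slack at $c$ is small. We obtain them by querying near a point that depends only weakly on $c$.

We maintain an *anchor* $y$ and a level $\ell$. Each epoch starts with $y=0$ and $\ell=1$. An *attempt* considers
$$y'=(1-\theta)y+\theta c,\qquad\ell'=(1-\theta)\ell+\theta\tau,$$
and queries $\Lambda$ independent points
$$X=y'+\sigma\Pi\omega,\qquad\omega\text{ standard Gaussian}.\tag{5}$$
If all of them have $F(X)\le\ell'$, the attempt *succeeds*, and $(y',\ell')$ replaces $(y,\ell)$. Otherwise we keep the cut from one point with $F(X)>\ell'$.

**Lemma 5** *With high probability, the cut from each failed attempt satisfies $b-g\cdot c\le\|\Pi\hat g\|/100$, where $\Pi$ is taken before $V$ is enlarged. Moreover, its translation is a valid input to Algorithm 1 in the inner system.*

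### 4.4 Sampling without Computing the Center

A *conversion* computes the direct forms of all waiting vectors $\hat g$ by one matrix product. We convert whenever $B$ cuts are waiting, and at every successful attempt.

Let $V_0$ be the span of the converted vectors. We hold an orthonormal basis of $V_0$ in both forms. Let $V_1$ be the orthogonal complement of $V_0$ in $V$, so that $\dim V_1\le B$. Let $\Pi_0$ and $\Pi_1$ be the projections onto these two spaces.

Every part of $c$ except $v_1=\Pi_1v$ is available in direct form. So $y'=\bar y+\theta v_1$, with $\bar y$ in direct form. For $v_1$ we know only the numbers $\langle q,v_1\rangle=\frac18Sq\cdot z^\circ$, where $q$ ranges over a spanning set of $V_1$ held in dual form. These numbers suffice.

A *pool* is a matrix $\Xi$ whose $K=10^5\Lambda B^2$ columns are standard Gaussian vectors in direct form. We keep $B\Lambda$ pools, and use each at most once between consecutive conversions.

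---
**Algorithm 2:** Sampling a query point

**Input**: A pool $\Xi$ that has not been used since the last conversion.

1. Compute the inner products of the vectors $q$ with the columns of $\Xi$.
2. From these and the numbers $\langle q,v_1\rangle$, find $\beta\in\mathbb R^K$ with $\Pi_1\Xi\beta=\theta v_1/\sigma$ and $|\beta|=1$.
3. Set $X=\bar y+\sigma(I-\Pi_0)\Xi\beta$.
4. Replace $\Xi$ by $\Xi(I-\beta\beta^\top)+\xi\beta^\top$, where $\xi$ is a new standard Gaussian vector.

**Output**: $X$.

---

**Lemma 6** *With high probability, step 2 has a solution. Given this and the earlier history, $X$ has exactly the distribution (5). One sample costs $\tilde O(n^{7/4})$ operations.*

### 4.5 The Complete Algorithm

---
**Algorithm 3:** DCP: Deferred Cutting Planes

**Input**: Oracle for $F$; target $\tau$; accuracy $\varepsilon$.

Start an empty outer system, and repeat:

1. Freeze the outer system. Draw a new sketch and new pools. Start an empty inner system, with $V=\{0\}$, $y=0$ and $\ell=1$.
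2. While the inner system has had fewer than $L$ insertions and $|z|^2<L$, make an attempt using Algorithm 2.
   * On success, convert and set $(y,\ell)=(y',\ell')$. If $\ell\le\tau+\varepsilon$, **output** a point queried in this attempt and stop.
   * On failure, store the cut, add $\hat g$ to $V$, and update the inner system as in Section 4.2. Convert if $B$ cuts are waiting.
3. Absorb the stored cuts into the outer system.

---

By Lemmas 2 and 4 there are $\tilde O(n^{1/4})$ epochs. Each makes $\tilde O(n^{3/4})$ queries and only $\tilde O(n^{1/2})$ conversions. A binary search on $\tau$ gives our main guarantee.

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, with a minimizer in the unit ball. With probability at least $1-\varepsilon/n$, one can find $x$ with $F(x)\le\min F+\varepsilon$ using $n\log^{O(1)}(n/\varepsilon)$ oracle calls and $n^{11/4+o(1)}\log^{O(1)}(n/\varepsilon)$ further operations.*

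## 5 Application to General Submodular Functions

**Theorem 2** *Let $f:2^E\to\mathbb Z$ be submodular, with $|f|\le M$ for a given $M\ge 1$. With probability at least $1-1/n$, one can find a minimizer of $f$ in time*
$$\big(n^2\,\mathrm{EO}+n^{11/4+o(1)}\big)\log^{O(1)}(nM).$$

*Proof.* Marginal values are at most $2M$ in absolute value, so $\tilde f$ is $2M\sqrt n$-Lipschitz. Let $P$ be the Euclidean projection onto $[0,1]^n$, and define
$$G(x)=\tilde f(x)+2M\sqrt n\,|x-Px|.$$
Then $G$ is convex and $G(x)\ge\tilde f(Px)$, with equality on the cube. Hence $\min G=\min f$, and this minimum is attained in the cube.

The function $F(x)=G(\sqrt n\,x)/(4Mn)$ satisfies the hypotheses of Theorem 1. Taking $\varepsilon=1/(8Mn)$, rescaling and projecting gives a point of the cube where $\tilde f\le\min f+1/2$. By integrality, the best of its level sets minimizes $f$. Each oracle call takes one sort and $n$ evaluations. ∎

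The algorithm accesses $f$ only through $\tilde O(n)$ subgradients of $\tilde f$. If a subgradient costs $T_f$, the total time is $\tilde O(nT_f+n^{11/4+o(1)})$. In particular, it is subcubic whenever $M$ is polynomial in $n$ and $T_f\le n^{2-\Omega(1)}$, with no need for a decomposition of $f$.

## 6 Conclusion

We have shown that a convex function, and hence a general submodular function, can be minimized with a nearly linear number of subgradients and subcubic additional work. The dense linear algebra of a cutting plane method can be deferred, because a query that reflects the new center can be sampled before that center is computed.

The result has limits. It is randomized and weakly polynomial. It counts exact arithmetic operations, and we have not analyzed finite precision. It relies on fast matrix multiplication, so we make no claim about practical speed. It also uses function values, so it does not improve the bound of [16] for feasibility problems given only by a separation oracle.

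## A Proof of Lemma 1

**(a)** Both the motion and the widenings in Algorithm 1 preserve the equation
$$c+p+\sum_iu_ia_i+\lambda g=0.\tag{6}$$
So $c$ minimizes $\Phi(x)+2\lambda g\cdot x$. Along the motion, $\frac{d}{d\lambda}\Phi(c)=2\lambda\kappa^2\ge0$.

Now let $\lambda,\kappa,s$ denote the final values. The new constraint has load $u=1-s/\kappa=\lambda\kappa$, so adding it turns (6) into (1). The width never decreased during the insertion, and the slack grew at a rate equal to the squared width. Hence $s\le\kappa/2+\lambda\kappa^2$. This says $1-u\le\frac12+u$, so $u\ge1/4$. The new term therefore adds at least $1/16$ to the energy.

Since $H\succeq I$, the speed $|H^{-1}g|$ is at most the width. So the center moves by at most $\lambda\kappa=u$. If the initial slack is nonnegative, then $s\ge0$ and $u\le1$.

**(b)** Let $N'\le N$ be the number of constraints widened at least once. The gains from insertions and widenings add up to
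$$Q\ge N/16+(1-2\delta)N'\ge N/20+N'.$$
At $x^\ast$, each penalty term is at most $1$, and it vanishes unless the constraint is tight or was widened. Thus $\Phi(x^\ast)\le|x^\ast|^2+2p\cdot x^\ast+m+N'$. Combine these bounds with $\Phi(x^\ast)\ge Q+|c-x^\ast|^2$, which follows from (d).

**(c)** Just before a normal $a$ is added, step 2 guarantees $|a|_{H^{-1}}\ge1$. At that time, $H$ dominates the matrix $A=I+\sum a_ia_i^\top$ formed from the earlier members of $\mathcal I$. So $|a|_{A^{-1}}\ge1$. Later openings cannot decrease
$$|a|_{A^{-1}}^2=\max_x\,(2a\cdot x-x\cdot Ax),$$
since they only enlarge the domain of the maximum. Adding the members of $\mathcal I$ in order of insertion therefore at least doubles the determinant each time.

**(d)** By (1), $\Phi(x)-Q$ equals $|x-c|^2$ plus the sum of the terms $(u_i+d_i)_+^2-u_i^2-2u_id_i$. Such a term equals $d_i^2$ if $d_i\ge-u_i$. Otherwise it equals $2u_i|d_i|-u_i^2\ge u_i|d_i|$. ∎

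## B Proof of Lemma 2

Consider any moment during insertion number $N+1$. By (6),
$$\Phi(c)\le\Phi(x^\ast)+2\lambda g\cdot(x^\ast-c)\le1+N+2\lambda s.$$
During the motion $\lambda\kappa^2+s\le\kappa$, so $\lambda s\le\lambda\kappa(1-\lambda\kappa)\le1/4$. Each widening increases $\Phi(c)$ by $1-2\delta$, so there have been $O(N+1)$ widenings. Between widenings, $\lambda\kappa^2+s$ increases linearly. Hence every insertion terminates, and $Q\le N+1$ after $N$ insertions.

Let $a$ be the $N$th normal at the time it is added. Its load is at least $1/4$. Its slack at $x^\ast$ is at least $\varepsilon|a|$, so $a\cdot(x^\ast-c)\le1-\varepsilon|a|$. If $\varepsilon|a|\ge2$, Lemma 1(d) gives
$$\varepsilon|a|/8\le\Phi(x^\ast)-Q\le N+1.$$
Widening only shortens normals. So every normal has length at most $8(N+1)/\varepsilon$.

Parts (b) and (c) of Lemma 1 now give
$$N/20-1\le m\le n\log_2\big(1+64N(N+1)^2/\varepsilon^2\big).$$
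This forces $N=O(n\log(n/\varepsilon))$, and the other bounds follow. ∎

## C Proof of Lemma 3

We use Gaussian conditioning in the following form. If linear functionals of a standard Gaussian vector are chosen adaptively and revealed, the component orthogonal to them remains standard Gaussian and independent of the history. This applies jointly to the sketch and the pools.

The algorithm uses $S$ only on $V$. So whenever $V$ gains an orthogonal unit vector $w$, the vector $Sw$ has distribution $N(0,I/k)$ given the past. These images form at most $L$ independent columns, and (G2) gives (a).

At every query $|z^\circ|<\sqrt L$. Thus $Sw\cdot z^\circ$ is Gaussian with variance at most $1/(10^4\Lambda)$, and a union bound gives (b).

By Lemma 1(a), each inner insertion moves $z$ by at most $1$, so $|z|\le\sqrt L+1$ throughout. By (4) and part (a), each insertion changes $\gamma$ by at most $16$ in norm, and $\|\gamma\|\le16(\sqrt L+1)$. Equation (2) implies $\|\hat a_i\|\le1$. Therefore $|\langle\hat a_i,\gamma\rangle|\le\Lambda+16$ when coordinate $i$ is opened, and
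$$n\Lambda\le|p[i]|\le n(\Lambda+16).$$
From then on, (4) gives $|\langle\hat a_i,\gamma\rangle|\ge\Lambda-|z|/n\ge\Lambda-1$. By (2), $|T|(\Lambda-1)^2\le\|\gamma\|^2=O(L)$. ∎

## D Proof of Lemma 4

Let $c'$ and $H'$ be the outer center and matrix after absorption, and let $t$ be the gain in energy. We may assume $t\le L$. The plan is to turn $c'$ into a comparison point for the inner system.

**Decomposing the displacement.** Absorption stops only when every stored cut satisfies
$$b-g\cdot c'>\tfrac12|g|_{H'^{-1}}.\tag{7}$$
So $c'$ satisfies every outer constraint. At such a point, neither widening nor adding a constraint decreases the penalty. Hence the old function $\Phi$, evaluated at $c'$, is at most the new energy.

Put $\Delta=c'-c_0$, $d_i=a_i\cdot\Delta$ and $J=\{i:|d_i|>1/160\}$. Outer loads are at least $1/160$, so Lemma 1(d) gives
$$|\Delta|^2+\sum_{i\notin J}d_i^2\le t,\qquad\sum_{i\in J}|d_i|\le160\,t,\qquad|J|=O(t).$$
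Since $H\Delta=\Delta+\sum_id_ia_i$, we can write
$$\Delta=v^\ast+\sum_{i\in J}d_i\hat a_i,\qquad v^\ast=H^{-1}\Big(\Delta+\sum_{i\notin J}d_ia_i\Big).$$
By Cauchy–Schwarz and (2), $\langle v^\ast,x\rangle\le\sqrt t\,\|x\|$ for every $x$.

**The comparison point.** For the analysis, open the coordinates in $J\setminus T$ in the final inner system. They have $|\langle\hat a_i,\gamma\rangle|<\Lambda$, so the bound on $|p[i]|$ in Lemma 3(c) still holds.

By Lemma 3(a), there is $z^{\ast\circ}\in S(V)$ of norm at most $16\sqrt t$ such that $\frac18Sx\cdot z^{\ast\circ}=\langle x,v^\ast\rangle$ for all $x\in V$. Set $z^\ast[i]=d_i/n$ for $i\in J$, and $z^\ast[i]=0$ otherwise. Every cut of the epoch then has $\psi(g)\cdot z^\ast=g\cdot\Delta$. By (7), $z^\ast$ satisfies every inner constraint. Since $t\le n$, we also have
$$|z^\ast|^2=O(t),\qquad|p\cdot z^\ast|=O(\Lambda t).$$

The epoch ended with $L$ insertions or with $|z|^2\ge L$. In either case, Lemma 1(b) gives
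$$L=O(\Lambda t+m),\tag{8}$$
where $m$ is the number of inner constraints that are tight at $z^\ast$.

**Counting tight constraints.** Absorption added at most $16t$ outer normals $a$. Let $W$ be the span of the corresponding vectors $\hat a$. The old normals were only shortened, so $x\cdot H'x\le\|x\|^2$ for $x\in W^\perp$. Taking $x$ to be the projection of $\hat g$ onto $W^\perp$ shows
$$|g|_{H'^{-1}}\ge\operatorname{dist}(\hat g,W).$$
Let $W'$ be the projection of $W$ onto $V$. For $\hat g\in V$ we have $\operatorname{dist}(\hat g,W')\le\operatorname{dist}(\hat g,W)$.

Consider a tight constraint, with normal $\psi(g)/\kappa$. Tightness and (7) give $\kappa>\frac12|g|_{H'^{-1}}$. Let
$$U=S(W')\times\mathbb R^{T\cup J},\qquad\dim U=O(t+L/\Lambda^2).$$
By Lemma 3(a), the distance from this normal to $U$ is at most
$$\frac{2\operatorname{dist}(\hat g,W')}{8\kappa}\le\frac12.$$
Its length is $(n/\varepsilon)^{O(1)}$, because $|\psi(g)|\le(n+1)|g|$ and $H'\preceq(n/\varepsilon)^{O(1)}I$.

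Apply Lemma 1(c) to the tight constraints, and split the matrix into blocks along $U$ and $U^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. On $U^\perp$ we use $\det(I+A)\le e^{\operatorname{tr}A}$. This gives
$$2^m\le(n/\varepsilon)^{O(\dim U)}\,e^{m/4}.$$
Since $\ln2>1/4$, we get $m=O\big((t+L/\Lambda^2)\log(n/\varepsilon)\big)$. For large $C_0$, the term involving $L$ contributes at most $L/2$ to the right side of (8). Hence $t=\Omega(L/\Lambda)$. ∎

## E Proof of Lemma 5

**The anchor.** We first show that, with high probability, at every attempt,
$$\Pr\big[F(y+\sigma\Pi\omega)\le\ell\big]\ge1/2.\tag{9}$$

When $(y,\ell)$ is set, this probability is at least $3/4$. For the initial pair, use $F(\sigma\omega)\le\sigma\|\omega\|$ and Markov's inequality. For a later pair, a candidate with probability below $3/4$ passes all $\Lambda$ tests with probability at most $(3/4)^\Lambda$.

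Suppose $V$ has grown since then. The earlier noise has the form $\Pi\omega+\omega'$, where $\omega'$ is an independent centered Gaussian. With probability at least $1/2$, both points $y+\sigma(\Pi\omega\pm\omega')$ have value at most $\ell$. By convexity their midpoint does too. This proves (9).

**The cut.** Consider a sample $X=y'+\sigma\Pi\omega$. By (9) and (G1), with high probability there is $w\in V^\perp$ with
$$F(y+\sigma w)\le\ell,\qquad\|\Pi\omega-w\|\le\sqrt\Lambda.$$
By (G2), we may also assume $\|\Pi\omega\|\le2\sqrt{n\Lambda}$. Write $X=(1-\theta)(y+\sigma w)+\theta C$. Then
$$C-c=\sigma\Pi\omega+\frac{\sigma(1-\theta)}\theta(\Pi\omega-w).$$
This vector lies in $V^\perp$ and has norm at most $3\sigma\sqrt{n\Lambda}=1/100$.

Suppose $F(X)>\ell'$, and let $h(x)=F(X)+g\cdot(x-X)$. The function $h$ is affine and is at most $F$. We have $h(X)>(1-\theta)\ell+\theta\tau$ and $h(y+\sigma w)\le\ell$, so $h(C)>\tau$. Therefore
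$$b-g\cdot c=\tau-h(c)<\langle\hat g,C-c\rangle\le\|\Pi\hat g\|/100.$$
Also $g\ne0$, because $h(x^\ast)<\tau<h(C)$.

**The translation.** By (3), $\psi(g)\cdot z-g\cdot(c-c_0)=\frac18S\Pi\hat g\cdot z^\circ$. Lemma 3(b) bounds its absolute value by $\|\Pi\hat g\|/800$. So the translated slack is at most $\|\Pi\hat g\|/32$. This remains true if the slack is raised to zero.

The inner matrix is the identity on the orthogonal complement of the existing normals, and these normals lie in $S(V)\times\mathbb R^T$. So the width of $\psi(g)$ is at least its distance from that space. By Lemma 3(a) for the enlarged $V$, this distance is at least $\|\Pi\hat g\|/16$, and $\psi(g)\ne0$. The slack is thus at most half the width. ∎

## F Proof of Lemma 6

**The shift is small.** Let $z^\circ_{\rm old}$ be the value of $z^\circ$ at the first query since the last conversion, or since the start of the epoch. Then $|z^\circ-z^\circ_{\rm old}|\le B$.

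The unit vectors added to $V$ since that query form an orthonormal basis of $V_1$. The vector $v_1$ depends linearly on $z^\circ$. Applying Lemma 3(b) to $z^\circ_{\rm old}$, and Lemma 3(a) to the difference, gives
$$\|v_1\|\le\tfrac18\big(\sqrt B/100+2B\big)\le B.$$
Hence $\|\theta v_1/\sigma\|\le300\sqrt\Lambda\,B$.

**The distribution.** For each pool, let $V_\ast$ be the value of $V$ at its last use, or $\{0\}$ if it has not been used. We maintain the invariant that, given the history, the projections of its columns onto $V_\ast^\perp$ are independent standard Gaussians.

A conversion occurs between any two uses of a pool, so $V_\ast\subseteq V_0$ at its next use. Thus $\Pi_1\Xi$ and $\Pi\Xi$ are independent standard Gaussian matrices on their ranges. By (G2), with high probability all singular values of $\Pi_1\Xi$, as a map onto $V_1$, are at least
$$\sqrt K-\sqrt B-\sqrt\Lambda\ge300\sqrt\Lambda\,B.$$
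So the minimum-norm solution in step 2 has norm at most $1$. Adding a vector from the kernel makes its norm exactly $1$.

The vector $\beta$ is independent of $\Pi\Xi$. Therefore $\Pi\Xi\beta$ is a standard Gaussian on $V^\perp$, and
$$X=\bar y+\theta v_1+\sigma\Pi\Xi\beta$$
has the distribution (5). The remainder $\Pi\Xi(I-\beta\beta^\top)$ is independent of $X$, so step 4 restores the invariant.

**The cost.** Step 1 takes $O(nKB)$ operations and step 2 takes $O(KB^2)$. Steps 3 and 4 take $O(nK+nL)$. All of these are $\tilde O(n^{7/4})$. ∎

## G Proof of Theorem 1

Assume first that the promise of Section 4 holds.

**Counts.** By Lemmas 2 and 4, there are $\tilde O(n/L)$ epochs. Each successful attempt multiplies $\ell-\tau$ by $1-\theta$. So an epoch has $O(\sqrt n\,\Lambda)$ successful attempts, and at most $L$ failed ones. It has $\tilde O(\sqrt n+L/B)$ conversions. At most $B$ attempts occur between conversions, so the $B\Lambda$ pools suffice.

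In total there are $\tilde O(n)$ queries, $\tilde O(n)$ stored cuts and $\tilde O(n^{3/4})$ conversions. Each high-probability statement was proved assuming only earlier ones. A union bound therefore gives total failure probability $e^{-\Omega(\Lambda)}$.

**Starting an epoch.** By (M), computing $H$, $H^{-1}$ and all $\hat a_i$ costs $\tilde O(n^{2.38})$. An epoch needs $\tilde O(L+BK)=\tilde O(n^{3/4})$ Gaussian vectors. Each can be generated as $H^{-1}(\zeta+\sum_i\zeta_ia_i)$, where the entries of $\zeta$ and the scalars $\zeta_i$ are independent standard normals. Generating them together has the same cost.

**Conversions.** By (M), each conversion costs $n^{2+o(1)}$. Extending the orthonormal basis of $V_0$ in both forms, along with its sketches, costs $\tilde O(nL)$ per cut.

With this basis, computing $\Pi_0v$ and $\bar y$ costs $\tilde O(nL)$ per attempt. For each waiting cut, the vector $q=\hat g-\Pi_0\hat g$ is obtained in dual form at the same cost. After a conversion $v_1=0$, so a new anchor is available exactly.

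**The inner system.** Its dimension is $\tilde O(L)$, and it undergoes $O(L)$ operations per epoch. We maintain the inverse of its matrix by rank-one updates, and by bordering at openings. Each operation costs $\tilde O(nL)$, including the computation of any new entries of the normals.

To find the coordinates to open, form $\gamma$ in dual form at cost $O(nL)$. Use a second, independent sketch $S'$ of the same size, with all $S'\hat a_i$ computed at the start of the epoch. Since $\|\gamma\|=O(\sqrt L)$, applying (G2) to the span of $\hat a_i$ and $\gamma$ gives, with high probability,
$$S'\hat a_i\cdot S'\gamma=\langle\hat a_i,\gamma\rangle\pm O(1).$$
Compute $\langle\hat a_i,\gamma\rangle$ exactly whenever its estimate exceeds $\Lambda/2$ in absolute value. By (2), there are $O(L)$ such indices. The cost is $\tilde O(nL)$ per insertion.

The decisions use only exact values. So the run agrees, until an estimate first fails, with a run that does not depend on $S'$. This justifies the use of (G2).

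**Absorption.** Let the columns of $\Gamma$ be the normals of the stored cuts. Every outer normal is a multiple of one of these columns. We hold $H^{-1}\Gamma$ and $\Gamma^\top H^{-1}\Gamma$ as stored matrices plus at most $L$ rank-one corrections. We recompute them at the start of each absorption and after every $L$ corrections. Reading a current column then costs $\tilde O(nL)$.

One column of each matrix gives the velocities of the center and of all slacks. These determine the next breakpoint of Algorithm 1. One further column of each gives the Sherman–Morrison correction for a widening or a new constraint, and updates all widths. By Lemma 2, there are $\tilde O(n)$ such steps overall.

**Total.** Together with Lemma 6, the number of operations is
$$\tilde O\Big(\frac nL\,n^{2.38}+n^{3/4}\,n^{2+o(1)}+n\cdot nL+n\cdot n^{7/4}\Big)=\tilde O\big(n^{11/4+o(1)}\big).$$

**Removing the promise.** Subtract $F(0)$, so that $\min F\in[-1,0]$. Abort any run that exceeds the bounds above or reaches a step it cannot perform. Any point that a run outputs has value at most $\tau+\varepsilon$. With high probability, a run aborts only if $\min F>\tau-\varepsilon$.

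Take $\tau$ to be the midpoint of the current interval for $\min F$. One run reduces the length of the interval from $r$ to $r/2+\varepsilon$, and we retain a point whose value is at most its upper end. After $O(\log(1/\varepsilon))$ runs, the length is at most $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎
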